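# An Information Balance Inequality for Nonlinear Filters with a Misspecified Diffusion Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the optimal filter of a smooth elliptic diffusion with a filter that uses the correct sensor but a wrong drift and a wrong diffusion matrix. The two path laws may be mutually singular, and the one-step model error need not vanish as the sampling is refined. We bound the expected relative entropy between the filters, plus that between the observation laws, by a sensor-independent term plus $c$ times the mutual information between signal and observations. Here $c$ is the supremum of $(k-1)^2/4k$ over the eigenvalues $k$ of the ratio of the diffusion matrices. The bound holds for all positive likelihoods and all sampling times, without ergodicity or filter stability. For stationary models with the same invariant law and probability flow, observed in white noise, we deduce that the worst ratio of misspecified to optimal mean square error for the observed function lies between $\sqrt{1+c}$ and $1+c$. It is therefore finite exactly when the diffusion matrices are uniformly comparable. For sufficiently informative, strongly log-concave sensors and a class of nonlinear, possibly unstable models with additive noise, we obtain a total variation bound that is uniform in time and does not deteriorate at high sampling rates.

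## 1. Introduction

### 1.1. Motivation and problem statement

The intensity of the noise that drives a hidden signal is rarely known, so a filter is usually run with the wrong one. This error raises in an acute form the question of whether model errors accumulate over the filtering cycles.

González, Akyildiz, Crisan and Míguez [1] study that question for a correct sensor and observations drawn from the true model. They prove a total variation balance identity for the Bayes update. When updates are non-expansive on average, it yields a long-time bound $\varepsilon/(1-C)$, where $\varepsilon$ is the one-step discrepancy of the kernels and $C<1$ is a contraction coefficient. Their main example compares Gaussian laws with different variances.

Other time-uniform bounds are given in [2, 3] under mixing conditions and in [4] under recurrence conditions. Del Moral and Gerber [5] recently obtained a bound of order $\varepsilon\log(1/\varepsilon)$ in the largest local error, for possibly unstable signals, with a constant that depends on the kernels and the likelihoods.

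A wrong diffusion coefficient is poorly described by one-step errors in total variation. The distance between $\mathcal N(0,\Delta)$ and $\mathcal N(0,k\Delta)$ does not depend on the sampling step $\Delta$, so an estimate that charges one such error per step degenerates as $\Delta\to0$. Estimates through the relative entropy of the path laws [6, 7] fail too, because those laws are singular. Yet for the Kalman filter, where the effect of a wrong covariance can be computed [8], the error stays moderate.

We show that, in nonlinear models too, the cost of such an error is governed by the amount of information observed, regardless of the number of steps.

### 1.2. Contributions

Let $(b,a)$ and $(\widehat b,\widehat a)$ be the true and the assumed drift and diffusion matrix. They are smooth, elliptic and satisfy the growth condition (A) of Section 2. Define the *mismatch coefficient*
$$
c:=\sup_x\ \max_{k\in\operatorname{spec}(a(x)^{-1}\widehat a(x))}\frac{(k-1)^2}{4k}.\tag{1}
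$$

#### 1.2.1. An information balance inequality

Let $\pi_t$ and $\widehat\pi_t$ be the two filters and $H$ the relative entropy. Let $R_T$ be the relative entropy between the true and the assumed observation laws, and $I_T$ the mutual information between signal and observations up to time $T$. Theorem 3.4 gives, for all positive likelihoods and all sampling times,
$$
\mathbb E\,H(\pi_T|\widehat\pi_T)+R_T\le H(\pi_0|\widehat\pi_0)+\mathcal A_T+c\,I_T.\tag{2}
$$
The term $\mathcal A_T$ is computed from the unconditioned law of the signal, so the sensor enters the right side only through $I_T$.

For a planar Brownian signal on a unit time interval, with relative variance error $\varepsilon$, we deduce that the worst expected total variation error over sensors delivering $n$ nats has exact order $\min\{1,\varepsilon\sqrt n\}$ (Proposition 5.1).

#### 1.2.2. A Kantorovich inequality for nonlinear filters

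Suppose that $h(X_t)$ is observed in white noise. Let $\mathcal E_T$ and $\widehat{\mathcal E}_T$ be the time-integrated mean square errors of the two filters in estimating $h(X_t)$. Assume that the models are stationary with the same invariant law and probability flow, as are any two diffusions reversible for the same law. Theorem 4.2 states that
$$
\sqrt{1+c}\ \le\ \sup_{h,T}\ \widehat{\mathcal E}_T/\mathcal E_T\ \le\ 1+c .
$$
For example, an error by a factor of two in the diffusion matrix raises the mean square error by at most 12.5%, whatever the dimension, nonlinearity or signal-to-noise ratio. The expression $1+c=(k+1)^2/4k$ is Kantorovich's constant, familiar from the inefficiency of linear least squares [9].

For general pairs the upper bound acquires an additive, sensor-independent term (Theorem 4.1). We bound this term for stationary signals with additive noise, including the stochastic Lorenz systems.

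#### 1.2.3. Time-uniform bounds in total variation

Theorem 4.4 treats assumed models with unit additive noise and drift $Ax-\nabla U$ of bounded curvature. The likelihoods and the assumed prior are strongly log-concave, with two-sided curvature bounds described by rates $\gamma\le\Gamma\le1/\Delta$ that dominate the curvature of the model. A drift error $\delta$ and a diffusion error $\varepsilon\le1/2$ then give
$$
\limsup_{t\to\infty}\mathbb E\|\pi_t-\widehat\pi_t\|_{\rm TV}^2\le \frac{16\,\delta^2}{\gamma}+24\,\frac{\Gamma}{\gamma}\,d\,\varepsilon^2 .
$$
In this class, informative observations suppress drift errors, while diffusion errors persist but do not accumulate.

#### 1.2.4. Relation to earlier methods

The proof of (2) uses three known facts.

- Updating decreases relative entropy on average [6, 10].
- The relative entropy between two Fokker–Planck flows is controlled by the difference of their velocity fields, even for different diffusion matrices [11].
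- The Fisher information of a filter is the rate at which it dissipates information [12, 13].

The new step is to feed the third fact into the second by averaging over the observations (Lemma 3.3). The constant in (1) also occurs in the thermodynamic uncertainty relation [14], where entropy production plays the role of $I_T$. To our knowledge, (2) and Theorems 4.1, 4.2 and 4.4 are new.

### 1.3. Outline of the paper

Section 2 describes the models and Section 3 proves the balance inequality. Section 4 derives the long-time bounds, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

### 1.4. Notation

We identify absolutely continuous measures with their densities and set $\|\mu-\nu\|_{\rm TV}=\sup_B|\mu(B)-\nu(B)|$. For a positive definite matrix field $a$, we write $|v|_a^2=v^\top av$ and
$$
J_a(p|q)=\int|\nabla\log(p/q)|_a^2\,p,\qquad J_a(p)=\int|\nabla\log p|_a^2\,p .
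$$
The subscript is omitted when $a={\rm Id}$. The divergence of a matrix field is taken row by row. In matrix inequalities, a scalar stands for that multiple of ${\rm Id}$. Unless stated otherwise, expectations are under the true model.

## 2. Filters with random observations

### 2.1. True and misspecified models

The signal solves $dX_t=b(X_t)dt+a(X_t)^{1/2}dW_t$ in $\mathbb R^d$, with $X_0\sim\pi_0$. The assumed signal $\widehat X$ has coefficients $(\widehat b,\widehat a)$ and initial law $\widehat\pi_0$. Their generators are $L$ and $\widehat L$. The following condition is in force for all diffusion models below.

**(A)** The coefficients are smooth, $a$ and $\widehat a$ are positive definite at every point, and $\pi_0,\widehat\pi_0$ have densities. Each of $x\cdot b$, $x\cdot\widehat b$, $\operatorname{tr}a$ and $\operatorname{tr}\widehat a$ is at most $C(1+|x|^2)$.

The Fokker–Planck equation can be written as
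$$
\partial_tp=-\operatorname{div}(p\,v[p]),\qquad v[p]:=b-\frac{\operatorname{div}(ap)}{2p},
$$
where $v[p]$ is the *probability flow*. By a *solution* on $[0,T]$ we mean a family of probability densities that is continuous in $L^1$, and that is smooth, positive and satisfies this equation for $t>0$. Under (A) the diffusion does not explode, and its marginal laws form a solution for any initial density; see [15].

Define $\widehat v[p]$ from $(\widehat b,\widehat a)$ in the same way, and let
$$
\beta[p]:=v[p]-\widehat v[p]=u+\tfrac12(\widehat a-a)\nabla\log p,\qquad u:=b-\widehat b+\tfrac12\operatorname{div}(\widehat a-a).\tag{3}
$$

Observations arrive at deterministic times $0<t_1<t_2<\cdots$, finitely many in each bounded interval. Given the signal and the earlier observations, $Y_j$ has a measurable, strictly positive density $g_j(\cdot\,|X_{t_j})$. This density may also depend on the earlier observations.

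Let $\mathcal G_t=\sigma(Y_j:t_j\le t)$ and $\pi_t=\mathbb P(X_t\in\cdot\,|\mathcal G_t)$. Between observations, $\pi_t$ follows the true Fokker–Planck equation. At time $t_j$ it is multiplied by $g_j(Y_j|\cdot)$ and normalized. The misspecified filter $\widehat\pi_t$ follows the assumed equation and undergoes the same updates with the same data.

### 2.2. Error and information functionals

As in [1], the mean filter $M_t:=\mathbb E\pi_t$ is the law of $X_t$. Set
$$
D_t:=\mathbb E\,H(\pi_t|\widehat\pi_t),\qquad I_t:=I(X_{[0,t]};\mathcal G_t),\qquad S_t:=I(X_t;\mathcal G_t)=\mathbb E\,H(\pi_t|M_t).
$$
Thus $I_t$ is the information observed, and $S_t\le I_t$ is the part that concerns the present state.

Let $R_t$ be the relative entropy of the true law of $(Y_j)_{t_j\le t}$ with respect to its law under the assumed model. Finally, let
$$
\mathcal A_T:=\frac12\int_0^T\!\!\int|\beta[M_t]|^2_{\widehat a^{-1}}\,M_t\,dx\,dt .
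$$
This is an action of the type introduced in [16]. It does not involve the sensor.

## 3. The information balance

### 3.1. Update and prediction

**Lemma 3.1.** *There are $r_j,i_j\in[0,\infty]$ such that $R_t=\sum_{t_j\le t}r_j$, $I_t=\sum_{t_j\le t}i_j$, and*
$$
D_{t_j}+r_j=D_{t_j-},\qquad S_{t_j}=S_{t_j-}+i_j .
$$

*Proof.* Condition on $\mathcal G_{t_j-}$. The two joint laws of $(X_{t_j},Y_j)$ share the kernel $g_j$, so their relative entropy is $H(\pi_{t_j-}|\widehat\pi_{t_j-})$. Disintegrating with respect to $Y_j$ and averaging gives the first identity, with $r_j$ the expected relative entropy between the two predictive laws of $Y_j$.

The second identity is the chain rule for mutual information, with $i_j=I(X_{t_j};Y_j|\mathcal G_{t_j-})$. The two sums are also chain rules, since $Y_j$ depends on the path only through $X_{t_j}$. ∎

The next lemma is a variant of [11, Theorem 1.1] that retains a dissipation term. It is proved in Appendix A.

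**Lemma 3.2.** *Let $p$ and $q$ be solutions on $[0,T]$ for $(b,a)$ and $(\widehat b,\widehat a)$, respectively. For $0\le\theta<1$,*
$$
H(p_T|q_T)+\frac\theta2\int_0^TJ_{\widehat a}(p_t|q_t)\,dt\le H(p_0|q_0)+\frac1{2(1-\theta)}\int_0^T\!\!\int|\beta[p_t]|_{\widehat a^{-1}}^2\,p_t .
$$
*If the two sets of coefficients coincide, this holds with $\theta=1$ and without the last term.*

When $a\ne\widehat a$, the last term contains the score $\nabla\log p_t$. An informative update can make that score very large. We control it on average over the observations.

**Lemma 3.3.** *Suppose $c<\infty$. If $t>0$ is not an observation time and $\mathbb EJ_a(\pi_t|M_t)<\infty$, then*
$$
\mathbb E\int|\beta[\pi_t]|^2_{\widehat a^{-1}}\,\pi_t\le\int|\beta[M_t]|^2_{\widehat a^{-1}}\,M_t+c\,\mathbb EJ_a(\pi_t|M_t).
$$

*Proof.* Drop $t$ and assume that the right side is finite. Write $w=\beta[M]$ and $s=\nabla\log(\pi/M)$. By (3),
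$$
\beta[\pi]=w+\tfrac12(\widehat a-a)s .
$$
Let $B=\widehat a^{-1/2}(\widehat a-a)a^{-1/2}$ and $N=a^{-1/2}\widehat a\,a^{-1/2}$. Then $B^\top B=N-2+N^{-1}$, so $\|B\|^2\le4c$. Consequently
$$
|\beta[\pi]|^2_{\widehat a^{-1}}\le|w|^2_{\widehat a^{-1}}+z\cdot s+c|s|_a^2,\qquad z:=(\widehat a-a)\widehat a^{-1}w .
$$
Since $\mathbb E\pi=M$, it remains to prove that $\mathbb E\int z\cdot s\,\pi=0$.

For a deterministic, smooth, compactly supported field $z'$, integration by parts gives
$$
\mathbb E\int z'\cdot s\,\pi=-\mathbb E\int(\operatorname{div}z'+z'\cdot\nabla\log M)\,\pi=-\int\operatorname{div}(Mz')=0 .
$$
The field $z$ is deterministic and smooth, and $|z|_{a^{-1}}^2\le4c|w|^2_{\widehat a^{-1}}$. By Cauchy–Schwarz, $\mathbb E\int|z\cdot s|\,\pi<\infty$. Multiplying $z$ by cutoff functions and using dominated convergence completes the proof. ∎

### 3.2. The main inequality

**Theorem 3.4 (Information balance inequality).** *Assume (A), $c<\infty$ and $I_T<\infty$. For $0\le\theta<1$,*
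$$
D_T+R_T+\frac\theta2\int_0^T\mathbb EJ_{\widehat a}(\pi_t|\widehat\pi_t)\,dt\ \le\ D_0+\frac{\mathcal A_T+c\,(I_T-S_T)}{1-\theta}.\tag{4}
$$

*Proof.* Between observations, $\pi_t$ and $M_t$ solve the same equation. Apply Lemma 3.2 to this pair with $\theta=1$, for each observation history, and take expectations. Join consecutive intervals using Lemma 3.1. Since $S_0=0$,
$$
S_T+\frac12\int_0^T\mathbb EJ_a(\pi_t|M_t)\,dt\le I_T .\tag{5}
$$
The same argument for the pair $(\pi_t,\widehat\pi_t)$ bounds the left side of (4) by
$$
D_0+\frac1{2(1-\theta)}\int_0^T\mathbb E\int|\beta[\pi_t]|^2_{\widehat a^{-1}}\,\pi_t .
$$
By (5), Lemma 3.3 applies at almost every time. Inserting it and then (5) proves (4). ∎

The Fisher information term gives an a posteriori estimate. Let $\widehat C_t\in(0,\infty]$ be a measurable process of Poincaré constants for the misspecified filter, meaning that
$$
\operatorname{Var}_{\widehat\pi_t}(f)\le\widehat C_t\int|\nabla f|_{\widehat a}^2\,\widehat\pi_t\quad\text{for all smooth }f\in L^2(\widehat\pi_t).
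$$
These constants depend only on the filter that is actually run.

**Corollary 3.5.** *Under the assumptions of Theorem 3.4,*
$$
\mathbb E\|\pi_T-\widehat\pi_T\|^2_{\rm TV}\le\tfrac12(D_0+\mathcal A_T+cI_T)
$$
*and*
$$
\int_0^T\mathbb E\left[\frac{\|\pi_t-\widehat\pi_t\|_{\rm TV}^2}{\widehat C_t}\right]dt\le D_0+2(\mathcal A_T+cI_T).
$$

*Proof.* The first bound is (4) with $\theta=0$, together with Pinsker's inequality. For the second, put $f=(\pi_t/\widehat\pi_t)^{1/2}$. Le Cam's inequality gives
$$
\|\pi_t-\widehat\pi_t\|^2_{\rm TV}\le1-\widehat\pi_t(f)^2=\operatorname{Var}_{\widehat\pi_t}(f)\le\tfrac14\widehat C_t\,J_{\widehat a}(\pi_t|\widehat\pi_t).
$$
Now use (4) with $\theta=1/2$. ∎

## 4. Long-time bounds under misspecified dynamics

### 4.1. Mean square error

In this subsection the observation is $dY_t=h(X_t)dt+dB_t$, where $h:\mathbb R^d\to\mathbb R^m$ is Borel and $B$ is an independent Brownian motion. We keep the notation $\pi_t,\widehat\pi_t$ for the two filters and set
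$$
\mathcal E_T=\int_0^T\mathbb E|h(X_t)-\pi_t(h)|^2dt,\qquad\widehat{\mathcal E}_T=\int_0^T\mathbb E|h(X_t)-\widehat\pi_t(h)|^2dt .
$$
For $h(x)=x/\eta$, these are multiples of the mean square errors for the state.

**Theorem 4.1.** *Assume (A) and $c<\infty$. Suppose that $t\mapsto h(X_t)$ and $t\mapsto h(\widehat X_t)$ are continuous in $L^2$ on $[0,T]$. Then*
$$
\widehat{\mathcal E}_T\le(1+c)\,\mathcal E_T+2(D_0+\mathcal A_T).
$$

The proof is in Appendix B.1.

Call the models *flow-matched* if $\pi_0=\widehat\pi_0=M$, where $M$ is invariant for $X$, and $\widehat v[M]=v[M]$. The last condition means
$$
\widehat b=b+\frac{\operatorname{div}((\widehat a-a)M)}{2M}.
$$
It holds when both models are reversible for $M$, because both flows then vanish. For flow-matched models $D_0=\mathcal A_T=0$, and Lemma 3.2 shows that $M$ is also invariant for $\widehat X$.

**Theorem 4.2 (Kantorovich inequality for nonlinear filters).** *Assume (A) and let the models be flow-matched. Let $\rho$ be the supremum of $\widehat{\mathcal E}_T/\mathcal E_T$ over all $T>0$, $m\ge1$ and non-constant $h\in L^2(M;\mathbb R^m)$. Then*
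$$
\sqrt{1+c}\le\rho\le1+c .
$$
*In particular, $\rho<\infty$ if and only if $k^{-1}a\le\widehat a\le ka$ on $\mathbb R^d$ for some finite $k$.*

*Proof.* By stationarity and approximation by bounded continuous functions, every $h\in L^2(M)$ satisfies the continuity assumption of Theorem 4.1. This gives the upper bound. The lower bound, including the case $c=\infty$, is proved in Appendix B.2. ∎

### 4.2. Contraction supplied by the observations

Proposition 5.1 below shows that the growth with $I_T$ in Corollary 3.5 can occur. We now give conditions that prevent it.

**(B1)** The assumed model has $\widehat a={\rm Id}$ and $\widehat b(x)=Ax-\nabla U(x)$. The function
$$
\Psi:=\tfrac12|\nabla U|^2-\tfrac12\operatorname{div}\nabla U-Ax\cdot\nabla U
$$
is bounded below. Moreover $\|A\|\le\lambda$, $\|\nabla^2U\|\le\lambda$ and $\|\nabla^2\Psi\|\le\lambda^2$.

**(B2)** The observation times are $t_j=j\Delta$. There are positive $\gamma,\Gamma$ with $8\lambda\le\gamma\le\Gamma\le1/\Delta$ such that, for all $j,x,y$,
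$$
\gamma^2\Delta\le-\nabla_x^2\log g_j(y|x)\le\Gamma^2\Delta,\qquad\gamma\le-\nabla^2\log\widehat\pi_0\le\Gamma .
$$

**(B3)** The true matrix $a$ is Lipschitz, with $\|a-{\rm Id}\|\le\varepsilon\le1/2$. The field $u$ in (3) satisfies $\sup_t\mathbb E|u(X_t)|^2\le\delta^2$.

Condition (B1) holds, for some $\lambda$, for every matrix $A$ and every $U\in C_c^\infty$. It also holds for $A=0$ and every smooth periodic $U$. The true drift need not have this form, and neither signal needs to be recurrent.

**Lemma 4.3.** *Under (B1) and (B2), $\gamma/4\le-\nabla^2\log\widehat\pi_t\le3\Gamma$ for all $t$ and all observation sequences.*

The proof, in Appendix B.3, uses a conjugation of the kind employed by Stannat [17] for filter stability. We then combine entropy dissipation with a logarithmic Sobolev inequality, as in the analysis of Langevin algorithms [18, 19].

**Theorem 4.4.** *Assume (A), (B1)–(B3) and $D_0<\infty$. For all $t\ge0$,*
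$$
2\,\mathbb E\|\pi_t-\widehat\pi_t\|_{\rm TV}^2\le D_t\le e^{-\gamma t/16}D_0+\frac{32\,\delta^2}{\gamma}+48\,\frac\Gamma\gamma\,d\,\varepsilon^2 .
$$

*Proof.* Write $\widehat\pi_t=e^{-V_t}$. Fix an observation history and an interval between consecutive observations, at whose start $H(\pi|\widehat\pi)$ is finite.

*Step 1: the Fisher information is integrable.* Since $\widehat\pi$ is strongly log-concave, $\pi$ starts with a finite second moment and with finite relative entropy with respect to the standard Gaussian density $\varphi$. By (A), its second moment stays bounded on the interval.

The density $\varphi$ is a stationary solution for the coefficients $(\frac12(\operatorname{div}a-ax),\,a)$, which satisfy (A). Apply Lemma 3.2 to $\pi_t$ and $\varphi$. The flow difference is $u+\widehat b+\frac12ax$, which is almost surely square integrable against $\pi_t\,dx\,dt$. Hence $J(\pi_t)$ is integrable over the interval.

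*Step 2: the entropy estimate.* The field $\nabla V_t$ is Lipschitz and $\pi_t$ has a second moment. When $J(\pi_t)<\infty$, we may therefore expand the square and integrate by parts, as in [19]. With Lemma 4.3 this gives
$$
J(\pi_t|\widehat\pi_t)=J(\pi_t)-2\pi_t(\operatorname{div}\nabla V_t)+\pi_t(|\nabla V_t|^2)\ge J(\pi_t)-6d\Gamma .
$$
By (3) and $\varepsilon\le1/2$,
$$
\int|\beta[\pi_t]|^2\pi_t\le2\pi_t(|u|^2)+\frac{\varepsilon^2}2J(\pi_t)\le2\pi_t(|u|^2)+\frac18J(\pi_t|\widehat\pi_t)+3d\Gamma\varepsilon^2 .
$$
Use Lemma 3.2 with $\theta=1/2$. By Step 1 all its terms are finite, so $\frac18J(\pi_t|\widehat\pi_t)$ can be absorbed on the left. The Bakry–Émery inequality [20] and Lemma 4.3 give $J(\pi_t|\widehat\pi_t)\ge\frac\gamma2H(\pi_t|\widehat\pi_t)$.

*Step 3: iteration.* Take expectations and use Lemma 3.1 at the observation times. By induction $D_t$ stays finite, and for all $s\le t$,
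$$
D_t+\frac\gamma{16}\int_s^tD_r\,dr\le D_s+(t-s)(2\delta^2+3d\Gamma\varepsilon^2).
$$
Thus $D$ has locally bounded variation and $dD\le(2\delta^2+3d\Gamma\varepsilon^2-\gamma D/16)\,dt$. Integrating against $e^{\gamma t/16}$ proves the bound on $D_t$. Pinsker's inequality gives the rest. ∎

**Remark 4.5.** For the sensor $Y_j=X_{t_j}+\mathcal N(0,\eta^2{\rm Id})$ we have $\gamma=\Gamma=1/(\eta\sqrt\Delta)$. The inequalities $8\lambda\le\gamma\le1/\Delta$ then hold for all small $\Delta$. The long-time bound on the mean squared distance becomes $16\delta^2\eta\sqrt\Delta+24d\varepsilon^2$.

Both orders occur already for $\widehat b=0$, constant $b$, $a=\alpha\,{\rm Id}$ and Gaussian priors. The steady posterior variance $P$ solves $P^2+\alpha\Delta P=\alpha/\gamma^2$, so it is of order $1/\gamma$. Taking $\alpha=1+\varepsilon$ changes each of the $d$ variances by a relative amount of order $\varepsilon$. Taking $\alpha=1$ and $|b|=\delta$ shifts the mean by order $\delta/\gamma$, that is, by order $\delta/\sqrt\gamma$ standard deviations.

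## 5. Examples

The propositions of this section are proved in Appendix C.

### 5.1. The worst sensor for a Brownian signal

Take $d=2$, $b=\widehat b=0$, $a={\rm Id}$ and $\widehat a=(1+\varepsilon){\rm Id}$, with $0<\varepsilon\le1$. Let $\pi_0=\widehat\pi_0=\mathcal N(0,\operatorname{diag}(\sigma^2,1))$.

**Proposition 5.1.** *For every integer $n\ge16$,*
$$
10^{-4}\min\{1,\varepsilon\sqrt n\}\le\sup\mathbb E\|\pi_1-\widehat\pi_1\|_{\rm TV}\le\min\{1,\varepsilon\sqrt n/2\}.
$$
*The supremum is over $\sigma\ge1$ and over all sensors and sampling times with $I_1\le n$.*

### 5.2. Wrong additive noise in a nonlinear system

**Proposition 5.2.** *Assume (A). Let $\widehat b=b$, let $a,\widehat a$ be constant, and let $X$ be stationary with law $M$. If $b$ and $\operatorname{div}b$ are $M$-integrable, then*
$$
\mathcal A_T\le c\,\Lambda T,\qquad\Lambda:=-\int\operatorname{div}b\;dM .
$$

The number $\Lambda$ is the mean rate of phase-space contraction. It equals $41/3$ for the standard Lorenz-63 system and $d$ for Lorenz-96 with $d\ge4$ sites. With nondegenerate additive noise, both systems satisfy (A) and have invariant laws with all moments.

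Consider Lorenz-96 with $\widehat\pi_0=M$ and $h(x)=x/\eta$. Let $\mathrm{mse}$ and $\widehat{\mathrm{mse}}$ be the time-averaged mean square errors per coordinate. Theorem 4.1 gives
$$
\widehat{\mathrm{mse}}\le(1+c)\,\mathrm{mse}+2c\,\eta^2
$$
for every dimension, forcing, noise level and horizon.

### 5.3. Reversible finite-state signals

The same constant governs jump dynamics.

**Proposition 5.3.** *Let $X$ and $\widehat X$ be irreducible continuous-time chains on a finite set, both reversible for $M$ and started from $M$. Suppose that their rates satisfy $\widehat Q_{xy}=k_{xy}Q_{xy}$ with $k_{xy}>0$. Let $c$ be the maximum of $(k_{xy}-1)^2/4k_{xy}$ over the edges. Then*
$$
D_T+R_T\le c\,(I_T-S_T)
$$
*for every sensor as in Section 2.1. For white noise observations, $\widehat{\mathcal E}_T\le(1+c)\,\mathcal E_T$.*

These bounds do not involve the number of states or the mixing time.

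## 6. Conclusions

For elliptic diffusions with comparable diffusion matrices, the relative entropy cost of misspecification is at most a sensor-independent term plus a fixed multiple of the information observed. For flow-matched models, this determines the worst mean square error ratio up to a square root. Under (B1)–(B3), the entropy estimate yields a time-uniform total variation bound that separates drift errors from diffusion errors.

The exact value of $\rho$ in Theorem 4.2 remains open. So does the extension of Theorem 4.4 to partial observations and to assumed models outside (B1).

## Appendix A. Technical proofs of Section 3

**Proof of Lemma 3.2.** Assume that the right side is finite. Write $\beta=\beta[p_t]$ and $\ell=\log(p/q)$. The two equations are
$$
\partial_tq=\widehat L^*q,\qquad\partial_tp=\widehat L^*p-\operatorname{div}(p\beta).
$$

*Spatial cutoffs.* Let $\zeta$ be smooth and non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $n\ge1$, put $\chi_n(x)=\zeta(|x|^2/n^2)$. By (A) and $\zeta'\le0$,
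$$
|\nabla\chi_n|^2_{\widehat a}\le C\mathbf 1_{\{|x|\ge n\}},\qquad\widehat L\chi_n\ge-C\mathbf 1_{\{|x|\ge n\}} .
$$
Cauchy–Schwarz and dominated convergence give $\int_0^T\!\int p\,|\beta\cdot\nabla\chi_n|\to0$. Testing the two equations against $\chi_n$ then gives $\int_0^T\!\int(p+q)\widehat L\chi_n\to0$. The integral of the negative part also tends to zero. Hence
$$
\int_0^T\!\!\int\Big[(p+q)|\widehat L\chi_n|+p\,|\beta\cdot\nabla\chi_n|\Big]\longrightarrow0 .\tag{6}
$$

*Truncated entropies.* Take $\psi\in C_c^\infty((0,\infty))$ with $0\le\psi\le1$. Define $F$ by $F(1)=F'(1)=0$ and $F''(r)=\psi(r)/r$. Both $F'$ and $F-rF'$ are bounded. Therefore $G:=qF(p/q)$ is a Lipschitz function of $(p,q)$, and $0\le G\le C_\psi(p+q)$. The chain rule gives
$$
\partial_tG=\widehat L^*G-\tfrac12p\,\psi(p/q)|\nabla\ell|^2_{\widehat a}-F'(p/q)\operatorname{div}(p\beta).
$$
Since $\nabla F'(p/q)=\psi(p/q)\nabla\ell$, for $t>0$ we have
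$$
\frac d{dt}\int\chi_nG=\int\big[G\,\widehat L\chi_n+F'(p/q)\,p\,\beta\cdot\nabla\chi_n\big]+\int\chi_n\psi(p/q)\,p\,\big[\beta\cdot\nabla\ell-\tfrac12|\nabla\ell|^2_{\widehat a}\big].
$$
By Young's inequality, the last bracket is at most
$$
\frac{|\beta|^2_{\widehat a^{-1}}}{2(1-\theta)}-\frac\theta2|\nabla\ell|_{\widehat a}^2 .
$$

*Limits.* Integrate over $[s,T]$ and let $s\downarrow0$, using $L^1$-continuity and the Lipschitz property of $G$. Next let $n\to\infty$, using (6). Finally let $\psi\uparrow1$. Then $F(r)\uparrow r\log r-r+1$, and monotone convergence proves the inequality. If the coefficients coincide, then $\beta=0$ and we may let $\theta\uparrow1$. ∎

## Appendix B. Technical proofs of Section 4

### B.1. Proof of Theorem 4.1

Call a process $Z\in L^2(\mathbb P\otimes dt)$ on $[0,T]$ an *input* if it is independent of $B$. Its output is $Y_t=\int_0^tZ_s\,ds+B_t$. For inputs $Z$ and $\widehat Z$, let $I(Z)=I(Z;Y)$, and let $R(Z,\widehat Z)$ be the relative entropy between the two output laws.

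Let $\phi_t$ and $\widehat\phi_t$ be the respective causal conditional mean estimators. Duncan's theorem [21] and its mismatched version [7] state that
$$
2I(Z)=\int_0^T\mathbb E|Z_t-\phi_t(Y)|^2dt,\qquad2I(Z)+2R(Z,\widehat Z)=\int_0^T\mathbb E|Z_t-\widehat\phi_t(Y)|^2dt .\tag{7}
$$
Both follow from Girsanov's theorem and hold in any finite dimension.

**Lemma B.1.** *If $Z^n\to Z$ and $\widehat Z^n\to\widehat Z$ in $L^2(\mathbb P\otimes dt)$, then*
$$
R(Z,\widehat Z)\le\liminf R(Z^n,\widehat Z^n),\qquad\limsup I(Z^n)\le I(Z).
$$

*Proof.* Given $(Z^n,Z)$, the relative entropy between the laws of the outputs $Y^n$ and $Y$ is $\frac12\int|Z^n-Z|^2$. Hence the law of $(Z,Y^n)$ converges to that of $(Z,Y)$ in total variation. The same holds for $\widehat Z^n$, so the first claim follows from lower semicontinuity of relative entropy.

For any bounded causal estimator $f_t$, (7) and this convergence give
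$$
2I(Z^n)\le\int_0^T\mathbb E|Z_t^n-f_t(Y^n)|^2dt\longrightarrow\int_0^T\mathbb E|Z_t-f_t(Y)|^2dt .
$$
Taking for $f_t$ the truncations of $\phi_t$ proves the second claim. ∎

To prove the theorem, let $t_j=jT/n$. On $(t_{j-1},t_j]$, set $Z^n_t=h(X_{t_j})$ and $\widehat Z_t^n=h(\widehat X_{t_j})$.

The increments of $Y^n$ over these intervals form a Gaussian sensor as in Section 2.1. The rest of $Y^n$ consists of Brownian bridges that are independent of those increments and of the signal. Theorem 3.4 therefore gives
$$
R(Z^n,\widehat Z^n)\le D_0+\mathcal A_T+c\,I(Z^n).
$$
By Lemma B.1, the same inequality holds for $Z=h(X)$ and $\widehat Z=h(\widehat X)$. By (7), it is the assertion of the theorem. ∎

### B.2. Proof of the lower bound in Theorem 4.2

We may assume $\rho<\infty$. Fix $x_0$ and an eigenvalue $k$ of $a(x_0)^{-1}\widehat a(x_0)$. It suffices to show that
$$
\rho\ge\frac{k+1}{2\sqrt k}=1+2\varrho,\qquad\varrho:=\frac{(\sqrt k-1)^2}{4\sqrt k}.
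$$
Choose a corresponding eigenvector $e$, and put $\alpha(x)=e^\top a(x)e$ and $\widehat\alpha(x)=e^\top\widehat a(x)e$. Normalize $e$ so that $\alpha(x_0)=1$, and hence $\widehat\alpha(x_0)=k$.

*Step 1: a test function.* Consider the scalar input $z+\sqrt\alpha\,W_t$ on $[0,n]$, with constants $z$ and $\alpha$. The variables
$$
\xi_j=\sqrt{2/n}\int_0^n\cos(j\pi t/n)\,dY_t,\qquad j\ge1,
$$
are independent centred Gaussians with variances $1+\alpha n^2/(j\pi)^2$. Their joint law $Q_\alpha$ does not depend on $z$. With $y(\omega)=(\omega^2+1)/(\omega^2+k)$, a Riemann sum gives
$$
\lim_{n\to\infty}\frac{H(Q_1|Q_k)}n=\frac1{2\pi}\int_0^\infty(y-1-\log y)\,d\omega=\varrho .
$$
Fix $\epsilon>0$. By the variational formula for relative entropy, there are $n$ and a bounded continuous function $f$ of finitely many $\xi_j$ such that $Q_1(f)>n(\varrho-\epsilon)$ and $Q_k(e^f)<1$. Choose a ball $O$ around $x_0$ on which
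$$
Q_{\alpha(x)}(f)>n(\varrho-\epsilon),\qquad Q_{\widehat\alpha(x)}(e^f)<1,\qquad\alpha(x)\le1+\epsilon .
$$

*Step 2: an oscillating sensor.* For $l>0$, let $\Theta(y)=\operatorname{dist}(y,2l\mathbb Z)$. Take
$$
h_r(x)=r^{-1}\mathbf 1_O(x)\,\Theta(e\cdot x/r),\qquad T=r^2\tau .
$$
By Brownian scaling, this is equivalent to observing the bounded input $Z^r_t=r\,h_r(X_{r^2t})$ on $[0,\tau]$.

Since $M$ has a density, $e\cdot X_0/r$ modulo $2l$ becomes uniform and independent of $X_0$ as $r\to0$. Hence $Z^r$ converges in law in $L^2[0,\tau]$ to
$$
Z_t=\mathbf 1_O(X_0)\,\Theta\big(\Xi+\sqrt{\alpha(X_0)}\,W_t\big).
$$
Here $\Xi$ is uniform on $[0,2l]$, and $X_0$, $\Xi$ and the scalar Brownian motion $W$ are independent. Given $X_0\in O$ and its value, $Z$ is a stationary reflected Brownian motion on $[0,l]$.

The assumed model has the analogous limit $\widehat Z$, with $\widehat\alpha$ in place of $\alpha$. By (7), Skorokhod's representation and Lemma B.1,
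$$
R(Z,\widehat Z)\le(\rho-1)\,I(Z).\tag{8}
$$

*Step 3: an upper bound on the information.* Conditioning on $\mathbf 1_O(X_0)$ changes the information by at most $\log2$. On $\{X_0\notin O\}$ the input is zero. On $\{X_0\in O\}$, bound the information through (7), using the estimator $\int_0^te^{-(t-s)}dY_s$. Its error is
$$
e^{-t}Z_t+\int_0^te^{-(t-s)}(Z_t-Z_s)\,ds-\int_0^te^{-(t-s)}dB_s .
$$
The last term is independent of the others and has variance at most $1/2$.

Given $X_0=x\in O$, the quantity $\mathbb E(Z_t-Z_s)^2$ is at most $\alpha(x)|t-s|$ and converges to this value as $l\to\infty$. So the second moment of the middle term tends to $\alpha(x)/2$ as $t\to\infty$ and then $l\to\infty$. It follows that
$$
\limsup_{l\to\infty}\ \limsup_{\tau\to\infty}\ \frac{I(Z)}\tau\le M(O)\,\frac{2+\epsilon}4 .\tag{9}
$$

*Step 4: a lower bound on the relative entropy.* Let $\tau$ be a multiple of $n$, and split $[0,\tau]$ into blocks of length $n$. Let $\zeta_l:\mathbb R\to[0,1]$ be $l^{-1/2}$-Lipschitz, zero outside $[\sqrt l,l-\sqrt l]$ and one on $[2\sqrt l,l-2\sqrt l]$.

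Let $f_i$ be $f$ evaluated on block $i$, and let $\bar Y_i$ be the increment of $Y$ over that block divided by $n$. Put $F_i=\zeta_l(\bar Y_i)f_i$.

Condition on $X_0$ and on the input and output up to the start of block $i$. Let $z$ be the input level at that time. In either model, as $l\to\infty$ and uniformly in the conditioning:

- $\zeta_l(\bar Y_i)-\zeta_l(z)\to0$ in $L^1$;
- if $\zeta_l(z)>0$, the probability of a reflection during the block tends to zero.

By Jensen's inequality, $Q_{\widehat\alpha(x)}(e^{sf})\le1$ for $s\in[0,1]$ and $x\in O$. If $X_0\notin O$, then $\zeta_l(z)=0$. Thus, under the assumed model, the conditional expectation of $e^{F_i}$ is at most $1+o(1)$.

Under the true model, stationarity gives $\mathbb EF_i\ge M(O)\,n(\varrho-\epsilon)-o(1)$. Applying the variational formula to $\sum_iF_i$ yields
$$
\frac{R(Z,\widehat Z)}\tau\ge M(O)(\varrho-\epsilon)-o(1)
$$
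as $l\to\infty$, uniformly in $\tau$. With (8) and (9), this gives $\rho-1\ge4(\varrho-\epsilon)/(2+\epsilon)$. Let $\epsilon\to0$. ∎

### B.3. Proof of Lemma 4.3

Put $\phi_t=e^U\widehat\pi_t$. Consider an interval between observations and shift its start to time $0$. Suppose that $m_0\le-\nabla^2\log\phi_0\le K_0$ with $m_0>0$.

Girsanov's theorem and Itô's formula give
$$
\phi_t(f)=\int\phi_0(x)\,\mathbb E_x\Big[f(Z_t)\,e^{-\int_0^t\Psi(Z_s)ds}\Big]dx,\qquad dZ=AZ\,dt+dW .
$$
Since $\Psi$ is continuous and bounded below, $\phi_t$ is the weak limit of an Euler scheme. A step of size $s$ consists of three operations, which act on the curvature bounds $(m,K)$ as follows.

1. Push-forward by ${\rm Id}+sA$ gives the bounds $m/(1+s\lambda)^2$ and $K/(1-s\lambda)^2$.
2. Convolution with $\mathcal N(0,s\,{\rm Id})$ gives $m/(1+sm)$ and $K/(1+sK)$.
3. Multiplication by $e^{-s\Psi}$ gives $m-s\lambda^2$ and $K+s\lambda^2$.

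To justify item 2, note that the new curvature is $s^{-1}-s^{-2}\Sigma$, where $\Sigma$ is the covariance of a density with curvature between $m+s^{-1}$ and $K+s^{-1}$. The Cramér–Rao and Brascamp–Lieb [22] inequalities give $(K+s^{-1})^{-1}\le\Sigma\le(m+s^{-1})^{-1}$.

Positive two-sided curvature bounds pass to weak limits, because tightness bounds the modes and the Arzelà–Ascoli theorem applies. Hence $m_t\le-\nabla^2\log\phi_t\le K_t$ as long as $m_t>0$, where
$$
\dot m=-(m+\lambda)^2,\qquad\dot K=-K^2+2\lambda K+\lambda^2 .
$$
If $y>0$ solves $\dot y=-y^2$, then $y-\lambda$ solves the first equation and $y+3\lambda$ is a supersolution of the second. Consequently
$$
y_t^--\lambda\le-\nabla^2\log\phi_t\le y_t^++3\lambda .
$$
Here $y^\pm$ solve $\dot y=-y^2$ between observations. They start at $\gamma$ and $\Gamma$, and they jump by $\gamma^2\Delta$ and $\Gamma^2\Delta$ at each observation.

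The inequalities
$$
\frac\gamma{1+\gamma\Delta}+\gamma^2\Delta\ge\gamma,\qquad\frac{\Gamma+\Gamma^2\Delta}{1+\Gamma\Delta+\Gamma^2\Delta^2}\le\Gamma
$$
show by induction that $y^-\ge\gamma$ and $y^+\le\Gamma+\Gamma^2\Delta$ after every update. Since $\Gamma\Delta\le1$, we have $y^-\ge\gamma/2>\lambda$ and $y^+\le2\Gamma$ at all times.

Adding $\nabla^2U$ places $-\nabla^2\log\widehat\pi_t$ between $\gamma/2-2\lambda\ge\gamma/4$ and $2\Gamma+4\lambda\le3\Gamma$. ∎

## Appendix C. Technical proofs of Section 5

### C.1. Proof of Proposition 5.1

Here $c\le\varepsilon^2/4$ and $\mathcal A_1=\frac c2\int_0^1J(M_t)\,dt\le c$. Corollary 3.5 gives the upper bound.

*The sensor.* For the lower bound, put $\vartheta=1/(2\sqrt n)$. Let $G(x)=1$ if $x^1\ge0$, and $G(x)=(1-\vartheta)^{-1/2}$ otherwise. Observe
$$
Y_j=G(X_{j/n})\big(\sqrt n\,X^2_{j/n}+V_j\big),\qquad j=1,\dots,n,
$$
where superscripts denote coordinates and the $V_j$ are independent standard Gaussians.

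As $\sigma\to\infty$, the probability that $X^1$ changes sign on $[0,1]$ tends to zero in both models. For large $\sigma$ we therefore have $\operatorname{Var}(Y_j-Y_{j-1})\le4$ for $j\ge2$. Also $\operatorname{Var}Y_1\le2(n+2)$. The Gaussian entropy bound gives
$$
I_1\le\tfrac12\log(2n+4)+(n-1)\log2\le n .
$$

*The limiting models.* Let $S=\mathbf 1_{\{X_1^1<0\}}$. In each model, the law of $(S,Y)$ converges in total variation to a law with positive density. The posterior probabilities of $S$ therefore converge in probability, and it suffices to compare the limits.

In the true limit, $S$ is a fair bit, $Y\sim\mathcal N(0,\Sigma)$ if $S=0$, and $Y\sim\mathcal N(0,\Sigma/(1-\vartheta))$ if $S=1$. Here
$$
\Sigma={\rm Id}+n\mathbf 1\mathbf 1^\top+\Sigma_0,\qquad(\Sigma_0)_{ij}=\min(i,j).
$$
The assumed limit has $\widehat\Sigma=\Sigma+\varepsilon\Sigma_0$ in place of $\Sigma$.

Put $Q=Y^\top\Sigma^{-1}Y$ and $\widehat Q=Y^\top\widehat\Sigma^{-1}Y$. The posterior log-odds of $S=1$ are
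$$
\ell=\tfrac n2\log(1-\vartheta)+\tfrac\vartheta2Q,\qquad\widehat\ell=\tfrac n2\log(1-\vartheta)+\tfrac\vartheta2\widehat Q .
$$

*Comparison of the posteriors.* The matrix $\Sigma_0^{-1}$ is tridiagonal with norm at most $4$, so $\Sigma_0\ge1/4$. As quadratic forms, $\widehat\Sigma\ge\Sigma$ everywhere and $\widehat\Sigma\ge(1+\varepsilon/5)\Sigma$ on $\mathbf 1^\perp$.

Diagonalize the two forms simultaneously. Given $S=0$, we obtain $Q\sim\chi^2_n$ and $Q-\widehat Q\ge\varepsilon Q'/6$ for some $Q'\sim\chi^2_{n-1}$.

By Chebyshev's inequality, the event
$$
\{S=0,\ |Q-n|\le2\sqrt n,\ Q'\ge n/4\}
$$
has probability at least $1/8$. On it, $|\ell|\le1$ and $\ell-\widehat\ell\ge\varepsilon\sqrt n/96$.

The logistic function has slope at least $1/10$ on $[-2,1]$. The expected difference between the posterior probabilities is therefore at least $\frac1{80}\min\{1,\varepsilon\sqrt n/96\}$, which exceeds the stated lower bound. ∎

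### C.2. Proof of Proposition 5.2

As in Lemma 3.3, $\mathcal A_T\le\frac c2\,T\,J_a(M)$. It remains to check the classical identity $\frac12J_a(M)=\Lambda$ under our assumptions.

Take $\psi$ and $\chi_n$ as in Appendix A. Define $F$ by $F(0)=F'(0)=0$ and $F''(r)=\psi(r)/r$, and put $P(r)=\int_0^r\psi=rF'(r)-F(r)$. Multiply $L^*M=0$ by $\chi_nF'(M)$ and integrate by parts:
$$
\frac12\int\chi_n\,\psi(M)\,|\nabla\log M|_a^2\,M=-\int\chi_nP(M)\operatorname{div}b+\int F(M)\,L\chi_n .
$$
Since $F(M)\le C_\psi M$ and $b\in L^1(M)$, the last term vanishes as $n\to\infty$. Now let $\psi\uparrow1$, so that $P(M)\uparrow M$. ∎

### C.3. Proof of Proposition 5.3

Let $p$ and $q$ be positive laws evolving under the true and the assumed rates. Put $f=p/M$ and $\ell=\log(p/q)$. For an edge $\{x,y\}$, write $k=k_{xy}=k_{yx}$ and
$$
z=\ell_x-\ell_y,\qquad r=\tfrac12\log(f_x/f_y),\qquad m=\sqrt{f_xf_y}\;\frac{\sinh r}r .
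$$
Then $f_x-f_y=2rm$. Reversibility gives
$$
\frac d{dt}H(p|M)=-\sum_{\{x,y\}}M_xQ_{xy}\,4r^2m
$$
and
$$
\frac d{dt}H(p|q)=\sum_{\{x,y\}}M_xQ_{xy}\Big[-2rmz+2k\sqrt{f_xf_y}\,\big(\cosh r-\cosh(z-r)\big)\Big].
$$

We use the quadratic bound underlying [14]. By convexity of $s\mapsto\cosh\sqrt s$,
$$
\cosh r-\cosh(z-r)\le\frac{\sinh r}{2r}\,z(2r-z).
$$
Each bracket is therefore at most
$$
m\big[2r(k-1)z-kz^2\big]\le\frac{(k-1)^2}{4k}\,4r^2m .
$$
Hence $H(p|q)+cH(p|M)$ is non-increasing between observations. Lemma 3.1 now gives $D_T+R_T+cS_T\le cI_T$. The argument of Appendix B.1 applies unchanged and yields the mean square error bound. ∎
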